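# Polynomial-Time Encodings Between Full Strategy Logic With Imperfect Information and Hyper Strategy Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategy logic with imperfect information (SL$_{ii}$) limits what a strategy can see. Hyper Strategy Logic (HyperSL) compares the plays of several strategy profiles. Beutner and Finkbeiner (2025) translated model-checking instances between the two logics for *flat* formulas, in which no state formula occurs inside a path formula, at exponential cost in one direction. We remove both the restriction and the blow-up: over finite, explicitly given game structures, every instance of either logic translates in polynomial time into a flat instance of the other.

We give two encodings. The first translates the structure and the formula independently, has linear formula size, and preserves quantifier alternation on flat formulas. The second maps all instances to one structure with two states, two agents, and two actions, and preserves every alternation level $\Sigma_k$ with $k\ge2$, even for nested formulas. For $k\ge 2$, model checking at level $\Sigma_k$ is $\Sigma^1_k$-complete in both logics. We also show that the bound $k\ge2$ is necessary, and that no encoding into flat formulas can use fewer states, agents, or actions.

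## 1 Introduction

Requirements on multi-agent systems usually concern what the agents can enforce. Alternating-time temporal logic (Alur, Henzinger, and Kupferman 2002) expresses them through coalition modalities. Strategy Logic (Chatterjee, Henzinger, and Piterman 2010; Mogavero et al. 2014) instead names strategies by variables, so that they can be shared and reused. Two of its extensions are the subject of this paper.

**Imperfect Information and Hyperproperties.** In SL$_{ii}$ (Berthon et al. 2017), every strategy quantifier carries an observation, and the strategy must act alike on histories that look alike. In HyperSL (Beutner and Finkbeiner 2024), strategies see everything, but one temporal formula may refer to several plays. The logic therefore expresses hyperproperties (Clarkson and Schneider 2008).

Beutner and Finkbeiner (2025) proved that flat instances of each logic can be encoded in the other. For a HyperSL formula with $m$ path variables, they run $m$ copies of the system, which takes $|S|^m$ states and $m$ observations. In both directions they guard quantifiers by universal formulas, which can add a quantifier alternation.

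**Nested Formulas.** Flat formulas cannot describe a change of strategy during a play. Consider
$$\exists x^{o}.\,\forall y^{o'}.\,(1\blacktriangleright x)(2\blacktriangleright y)\ \mathsf G\,\big(\exists z^{o'}.\,(2\blacktriangleright z)\,\mathsf F\,\mathit{goal}\big).$$
It asks for a strategy $x$ with which agent 2 can, at any moment, start to cooperate and reach the goal. The inner formula depends on $x$ and on the whole history, so it cannot be replaced by a state label. Rebinding can also make a strategy act after a history that it did not produce, and the earlier encodings leave strategies unconstrained on such histories.

**The Full Connection.** We work in a logic that contains both SL$_{ii}$ and HyperSL, with arbitrary nesting. Structures are finite and given by explicit transition tables. Strategies are deterministic and have synchronous perfect recall. We prove the following.

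1. Every instance translates in polynomial time into flat SL$_{ii}$ with one blind and one perfect observation, and into flat HyperSL comparing two paths at a time. The new formula is linear in the old one and independent of the structure. Flat inputs keep their alternation level (Theorem 1).
2. The target structure can instead be a fixed AND gate. This encoding also takes polynomial time, and it preserves each level $k\ge2$ for all inputs (Theorem 2).
3. For $k\geq2$, level $\Sigma_k$ is $\Sigma^1_k$-complete in both logics. At level $\Sigma_1$ they differ: HyperSL is PSPACE-complete, whereas SL$_{ii}$ with nesting is $\Sigma^1_1$-complete (Theorem 3).

The main idea is to store each play in a blind strategy, which is just an infinite word. Two agents can then compare stored words in pairs, and no product of copies is needed.

## 2 Preliminaries

An instance includes finite sets $\mathit{AP}$ of propositions, $\{1,\dots,n\}$ of agents, and $\mathit{Obs}$ of observations.

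**Game Structures.** A concurrent game structure (CGS) $\mathcal G=(S,s_0,\mathbb A,\kappa,L)$ has finite sets $S$ of states and $\mathbb A$ of actions, an initial state $s_0$, a transition table $\kappa:S\times\mathbb A^n\to S$, and a labeling $L:S\to2^{\mathit{AP}}$. We also regard an equivalence $\sim_o$ on $S$, for each $o\in\mathit{Obs}$, as part of $\mathcal G$. The *perfect* observation $\mathit{id}$ is equality. The *blind* observation $\mathit{bl}$ relates all states.

A *history* is a finite path from $s_0$. A *strategy* is a function $f:s_0S^*\to\mathbb A$. It is an *$o$-strategy* if it takes the same value on sequences of equal length that are pointwise $\sim_o$-related. We identify blind strategies with words in $\mathbb A^\omega$. The path $\mathit{Play}(h,f_1,\dots,f_n)$ begins with the history $h$, after which agent $i$ always applies $f_i$ to the entire prefix so far.

**A Common Logic.** The path and state formulas of HyperSL$_{ii}$ are
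$$\begin{aligned}
\psi&:=a_\pi\mid\varphi_\pi\mid\neg\psi\mid\psi\wedge\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi,\\
\varphi&:=\exists x^o.\varphi\mid\forall x^o.\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\psi[\pi_r:\vec x_r]_{r=1}^m .
\end{aligned}$$
We call the last form a *goal*. In it, $m\ge1$, each profile $\vec x_r$ lists a strategy variable for every agent, and $\psi$ refers to the paths $\pi_1,\dots,\pi_m$. A *nested* formula $\varphi_\pi$ may have free strategy variables. A formula without nested formulas is *flat*. Each variable $x$ is quantified once, and $o(x)$ denotes its observation.

State formulas are evaluated at a history $h$ under an assignment $\Delta$ of strategies to variables. A quantifier over $x^o$ ranges over $o$-strategies. A goal holds if $\psi$ holds at position $|h|-1$ of the paths $p_r=\mathit{Play}(h,\Delta\circ\vec x_r)$. Temporal operators advance all paths together. At position $j$,

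- $a_{\pi_r}$ holds iff $a\in L(p_r(j))$, and
- $\varphi_{\pi_r}$ holds iff $p_r[0,j],\Delta\models\varphi$.

An *instance* is a pair $(\mathcal G,\varphi)$ where $\varphi$ is a sentence. We write $\mathcal G\models\varphi$ if $\varphi$ holds at the history $s_0$.

**SL$_{ii}$ and HyperSL.** SL$_{ii}$ is the fragment with $m=1$ in every goal. Its usual syntax sets the profile through bindings $(i\blacktriangleright x)$. Tracking the current bindings converts that syntax into ours, with a factor of $n$ in size.

HyperSL is the fragment in which all observations are $\mathit{id}$ and all nested formulas are sentences. As in Beutner and Finkbeiner (2025), it allows Boolean combinations of state formulas. Its original semantics evaluates a nested sentence at the current state. This agrees with ours, since a perfectly informed strategy can behave arbitrarily after any given history.

**Alternation Levels.** A state formula is negated by dualizing its quantifiers and connectives and negating the path formulas of its goals. Working from the root down, replace each nested $\varphi_\pi$ that lies under an odd number of negations in its goal by $\neg(\neg\varphi)_\pi$. The growth is linear, so we assume that *nested formulas occur only positively*.

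Such a sentence is in $\Sigma_k$ if, on each branch of its syntax tree, the quantifiers follow the pattern $\exists^*\forall^*\exists^*\cdots$ with $k$ possibly empty blocks. Branches continue into nested formulas. The class $\Pi_k$ is dual.

**Tests and Determined Blocks.** In a two-agent CGS, a *test* is a goal
$$\langle u,v\rangle\chi:=(1\blacktriangleright u)(2\blacktriangleright v)\,\mathsf X\chi,$$
where $\chi$ is an LTL formula. Its negation is equivalent to $\langle u,v\rangle\neg\chi$.

We call the block in $\exists\vec z.\,D\wedge\theta$ *determined* if $D$ is quantifier-free, $D$ has a solution, and all solutions give $\theta$ the same truth value. The formula is then equivalent to $\forall\vec z.\,D\to\theta$. A determined block can thus take either quantifier type.

## 3 Encoding Without Self-Composition

Fix an instance $(\mathcal G,\varphi)$ of HyperSL$_{ii}$. We first encode it in flat SL$_{ii}$ and then pass to flat HyperSL.

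**The Comparison Structure.** Let $B$ be the disjoint union of three sets of letters:

- *transition letters* $(s,\vec\alpha,\mu)\in S\times\mathbb A^n\times\{0,1\}$, where $\mu$ is called the mark;
- *query letters* $(q,\beta)\in S\times\mathbb A$;
- *value letters* in $\{0,1\}^3$, with bits numbered $0,1,2$.

Define $\mathit{out}:B\to\mathbb A$ by $\mathit{out}(q,\beta)=\beta$, with an arbitrary value on the other letters. Let $\mathit{rep}_o:S\to S$ choose a representative of each $\sim_o$-class.

**Definition 1.** The CGS $\mathcal G^\sharp$ has two agents, actions $B$, observations $\mathit{bl}$ and $\mathit{id}$, and states $\{\iota\}\cup(B\times B\times\{0,1\})$, where $\iota$ is initial. The actions $(b,c)$ lead to the state $(b,c,e)$. Here $e=1$ iff $b$ is a transition letter $(s,\vec\alpha,\mu)$ and either

- the previous state is $\iota$ and $s=s_0$, or
- the first component of the previous state is a transition letter $(s',\vec\alpha',\mu')$ with $s=\kappa(s',\vec\alpha')$.

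No proposition holds in $\iota$. The state $(b,c,e)$ is labeled as follows.

| Proposition | Holds iff |
|---|---|
| $\mathit{ok}$ | $e=1$ |
| $a\in\mathit{AP}$ | $b=(s,\vec\alpha,\mu)$ with $a\in L(s)$ |
| $\mathit{mk}$, $\mathit{mk}'$ | $b$, respectively $c$, is a transition letter with mark 1 |
| $\mathit{same}$ | $b,c$ are transition letters that agree up to their marks |
| $\mathit{obs}_o$ | $b=(s,\vec\alpha,\mu)$ and $c=(q,\beta)$ with $q=\mathit{rep}_o(\kappa(s,\vec\alpha))$ |
| $\mathit{act}_i$ | $b=(s,\vec\alpha,\mu)$ and $c=(q,\beta)$ with $\beta=\vec\alpha(i)$ |
| $\mathit{ans}$ | $b=(q,\beta)$ with $\beta=\mathit{out}(c)$ |
| $\mathit{val}_i$, $\mathit{val}'_i$ | $b$, respectively $c$, is a value letter whose bit $i$ is set |

The variables of $\varphi$ will become perfectly informed variables over $\mathcal G^\sharp$. All auxiliary variables will be blind, so they denote words in $B^\omega$. For words $u,v$, the test $\langle u,v\rangle\chi$ evaluates $\chi$ on a sequence whose position $j$ carries the letters $u(j)$ and $v(j)$.

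**Representing Strategies.** We let *every* strategy of $\mathcal G^\sharp$ denote an $o$-strategy of $\mathcal G$, by showing it only representatives of $\sim_o$-classes. Quantifiers then need no guard. Put
$$\mathit{Ans}(v,x):=\langle v,x\rangle\,\mathsf G\,\mathit{ans}.$$

**Lemma 1.** *Let $F$ be a strategy of $\mathcal G^\sharp$. For each $q_1q_2\cdots\in S^\omega$, exactly one word $v=(q_1,\beta_0)(q_2,\beta_1)\cdots$ satisfies $\mathit{Ans}(v,F)$. The action $\beta_j$ depends only on $F$ and $q_1\cdots q_j$; denote it by $F[q_1\cdots q_j]$. Setting*
$$F^o(s_0s_1\cdots s_j):=F[\mathit{rep}_o(s_1)\cdots\mathit{rep}_o(s_j)]$$
*defines a surjection $F\mapsto F^o$ onto the $o$-strategies of $\mathcal G$.*

*Proof.* The first $j$ letters of $v$ determine the first $j+1$ states of the play, and hence the next action $c$ of $F$. The proposition $\mathit{ans}$ holds in the next state iff $\beta_j=\mathit{out}(c)$. Induction on $j$ gives the first two claims.

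By definition, $F^o$ is an $o$-strategy. Given an $o$-strategy $f$, let $F$ play $(s_0,f(s_0q_1\cdots q_j))$ after agent 1 has played $(q_1,\cdot)\cdots(q_j,\cdot)$. Then $F^o=f$. ∎

**Representing Plays.** A *run* is a word satisfying
$$\mathit{Run}(w):=\langle w,w\rangle\big(\mathsf G\,\mathit{ok}\wedge(\neg\mathit{mk}\ \mathsf U\ \mathsf G\,\mathit{mk})\big).$$
Its letters $(s_j,\vec\alpha_j,\mu_j)$ describe a path $\mathit{path}(w)=s_0s_1\cdots$ of $\mathcal G$, and its marks form a sequence $0^t1^\omega$. We call $t$ the *threshold* and put $\mathit{hist}(w)=s_0\cdots s_t$.

For a profile $\vec x=(x_1,\dots,x_n)$, let $\mathit{Out}_{\vec x}(w,w',\vec v)$ be
$$\begin{aligned}
&\mathit{Run}(w')\ \wedge\ \langle w,w'\rangle\,\mathsf G\big((\mathit{mk}\leftrightarrow\mathit{mk}')\wedge(\mathit{mk}\vee\mathit{same})\big)\\
&\wedge\ \bigwedge_{i=1}^n\Big(\mathit{Ans}(v_i,x_i)\wedge\langle w',v_i\rangle\,\mathsf G\big(\mathit{obs}_{o(x_i)}\wedge(\mathit{mk}\to\mathit{act}_i)\big)\Big).
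\end{aligned}$$

**Lemma 2.** *Let $w$ be a run, let $x_i$ denote $F_i$, and put $f_i=F_i^{o(x_i)}$. Then $\mathit{Out}_{\vec x}(w,w',\vec v)$ has a solution $(w',\vec v)$, and every solution satisfies*
$$\mathit{path}(w')=\mathit{Play}(\mathit{hist}(w),f_1,\dots,f_n).$$

*Proof.* The first line says that $w'$ is a run with the same threshold $t$ and the same first $t$ transitions as $w$. Write $w'(j)=(s_j,\vec\alpha_j,\mu_j)$. By Lemma 1, the conditions $\mathit{obs}$ and $\mathit{Ans}$ hold for exactly one word $v_i$, given by
$$v_i(j)=\big(\mathit{rep}_{o(x_i)}(s_{j+1}),\ f_i(s_0\cdots s_j)\big).$$
The remaining condition says that $\vec\alpha_j(i)=f_i(s_0\cdots s_j)$ for all $i$ and all $j\ge t$. This is the recursion that defines the play. ∎

**Translating Path Formulas.** Consider a goal $\psi[\pi_r:\vec x_r]_{r=1}^m$, with the path $\pi_r$ stored in a run $w_r$. Introduce a word variable $\ell_\xi$ for each occurrence of a subformula $\xi$ in $\psi$, treating nested formulas as leaves. A word $\ell$ *asserts* position $j$ if $\ell(j)$ is a value letter with bit 0 set. Bits 1 and 2 will hold the values of the operands, so that each constraint involves only two words.

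Let $\mathit{Lab}$ be the conjunction of the following tests.

- For $\xi=a_{\pi_r}$, the test $\langle w_r,\ell_\xi\rangle\,\mathsf G(a\leftrightarrow\mathit{val}'_0)$.
- For each operand $\xi_i$ of a compound $\xi$, where $i\in\{1,2\}$, the test $\langle\ell_\xi,\ell_{\xi_i}\rangle\,\mathsf G(\mathit{val}_i\leftrightarrow\mathit{val}'_0)$.
- For each compound $\xi$, the test $\langle\ell_\xi,\ell_\xi\rangle\,\mathsf G(\mathit{val}_0\leftrightarrow\chi)$. According to the main operator of $\xi$, the formula $\chi$ is $\neg\mathit{val}_1$, $\mathsf X\mathit{val}_1$, $\mathit{val}_1\wedge\mathit{val}_2$, or $\mathit{val}_1\,\mathsf U\,\mathit{val}_2$.

The test
$$\mathit{At}(w,\ell):=\langle w,\ell\rangle\big(\neg\mathit{mk}\ \mathsf U\ (\mathit{mk}\wedge\mathit{val}'_0)\big)$$
says that $\ell$ asserts the threshold of the run $w$.

**Translating State Formulas.** The translation $[\![\cdot]\!]_w$ takes a variable $w$ that stores the current history. It commutes with $\wedge$ and $\vee$, and it turns a quantifier over $x^o$ into the same quantifier over $x^{\mathit{id}}$. For a goal we set
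$$[\![\psi[\pi_r:\vec x_r]_{r=1}^m]\!]_w:=\exists\vec z.\ \bigwedge_{r=1}^m\mathit{Out}_{\vec x_r}(w,w_r,\vec v_r)\wedge\mathit{Lab}\wedge\mathit{At}(w,\ell_\psi)\wedge\mathit{Nest},$$
where $\vec z$ lists the fresh blind variables $w_r,\vec v_r,\ell_\xi$. For each nested occurrence $\xi=\theta_{\pi_r}$, the formula $\mathit{Nest}$ has the conjunct
$$\forall u^{\mathit{bl}}.\ \big(\mathit{Run}(u)\wedge\langle u,w_r\rangle\,\mathsf G\,\mathit{same}\wedge\mathit{At}(u,\ell_\xi)\big)\to[\![\theta]\!]_u .$$
The result is flat, and it contains the translation of each nested formula only once.

**Lemma 3.** *Let $\Gamma$ assign strategies of $\mathcal G^\sharp$ to the free variables of a state subformula $\theta$ of $\varphi$, and put $\Delta(x)=\Gamma(x)^{o(x)}$. For every run $w$, the formula $[\![\theta]\!]_w$ holds in $\mathcal G^\sharp$ under $\Gamma$ iff $\mathit{hist}(w),\Delta\models\theta$.*

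*Proof.* We use induction on $\theta$. The Boolean cases are immediate, and the quantifier cases follow from the surjectivity in Lemma 1.

Consider a goal. By Lemma 2, the $\mathit{Out}$ formulas have solutions, and in each solution $\mathit{path}(w_r)$ is the play $p_r$ from the semantics. For any choice of asserted positions for the nested leaves, $\mathit{Lab}$ has a solution. In every such solution, $\ell_\psi$ asserts exactly the positions where $\psi$ holds when each nested leaf is read as its set of asserted positions. Both facts follow by induction on $\psi$.

The premise in the conjunct of $\mathit{Nest}$ for $\xi$ holds exactly for the runs $u$ obtained from $w_r$ by moving the threshold to a position $j$ asserted by $\ell_\xi$. For such a run, $\mathit{hist}(u)=p_r[0,j]$. By the induction hypothesis, $\mathit{Nest}$ therefore says that each nested leaf is true wherever it is asserted.

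If the goal holds, we satisfy the translation by asserting exactly the true positions. Conversely, suppose the translation holds. Then $\psi$ holds at the threshold of $w$ with each nested leaf read as a subset of its true positions. These leaves occur positively, and $\wedge,\mathsf X,\mathsf U$ are monotone. Hence the goal holds. ∎

We define
$$\varphi^\sharp:=\exists w^{\mathit{bl}}.\ \mathit{Run}(w)\wedge\langle w,w\rangle\mathit{mk}\wedge[\![\varphi]\!]_w .$$

**From Blind Strategies to Pairs of Paths.** To compare letters across two paths without naming them in the formula, we let the structure spell them out. Fix an injective binary code of length $d=\lceil\log_2|B|\rceil$ for $B$.

Obtain $\mathcal G^\flat$ from $\mathcal G^\sharp$ by replacing each state $(b,c,e)$ with a chain of $d$ copies. Transitions enter the first copy and leave from the last. Actions at the other copies are ignored. All copies inherit the original labels, and the first also satisfies $\mathit{tick}$. In the $j$th copy, propositions $\mathit{bit}^1$ and $\mathit{bit}^2$ give the $j$th bits of $b$ and $c$.

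Restricting strategies of $\mathcal G^\flat$ to the histories where actions matter yields exactly the strategies of $\mathcal G^\sharp$, with corresponding plays. Let $\widehat\chi$ result from an LTL formula $\chi$ by recursively replacing $\mathsf X\xi$ with $\mathsf X(\neg\mathit{tick}\ \mathsf U\ (\mathit{tick}\wedge\widehat\xi))$. By induction, $\widehat\chi$ has the same value throughout a chain as $\chi$ has at the corresponding position.

To obtain $\varphi^\flat$ from $\varphi^\sharp$, make every quantifier perfectly informed. A formerly blind variable $u$ now denotes the word that agent 1 plays under the profile $(u,u)$. Every word arises in this way. Replace each test $\langle u,v\rangle\chi$ on two such variables by
$$\exists y_1,y_2.\ \mathit{Copy}_1(u)\wedge\mathit{Copy}_2(v)\wedge(\widehat{\mathsf X\chi})_\pi[\pi:(y_1,y_2)],$$
where the subscript $\pi$ is attached to all propositions, $y_1,y_2$ are fresh, and
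$$\mathit{Copy}_i(u):=\mathsf G(\mathit{bit}^i_\pi\leftrightarrow\mathit{bit}^1_{\pi'})\,[\pi:(y_1,y_2),\ \pi':(u,u)].$$
In the remaining tests, the second argument is an original variable $x$. There we use $x$ in place of $y_2$, and omit $\exists y_2$ and $\mathit{Copy}_2$.

**Theorem 1.** *For every HyperSL$_{ii}$ instance $(\mathcal G,\varphi)$, and so for every instance of SL$_{ii}$ or HyperSL,*
$$\mathcal G\models\varphi\iff\mathcal G^\sharp\models\varphi^\sharp\iff\mathcal G^\flat\models\varphi^\flat .$$
*All four objects are computable in polynomial time. Moreover:*

1. *$\varphi^\sharp$ is a flat SL$_{ii}$ sentence with observations $\mathit{bl}$ and $\mathit{id}$, and $\varphi^\flat$ is a flat HyperSL sentence with at most two paths per goal.*
2. *Both sentences have $O(|\varphi|)$ symbols and are independent of $\mathcal G$. Both structures have two agents and are independent of $\varphi$.*
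3. *If $\varphi$ is flat and in $\Sigma_k$ or $\Pi_k$, where $k\ge1$, both sentences can be chosen in the same class.*

*Proof.* Runs with threshold 0 exist, and all have the history $s_0$. Lemma 3 thus gives the first equivalence and shows that the block $\exists w$ is determined.

The formula $\mathit{Copy}_i(u)$ says that agent $i$ plays, on $\pi$, the word denoted by $u$. These constraints are met when each $y_i$ plays its word blindly, and they force $\pi$ to be the play of the original test. This gives the second equivalence and shows that the blocks over $y_1,y_2$ are determined.

Items 1 and 2 follow from the construction. For item 3, a flat goal has no conjunct $\mathit{Nest}$. Its block $\exists\vec z$ is then determined, with $D$ the conjunction of $\mathit{Lab}$ and the $\mathit{Out}$ formulas. Quantify $w$ existentially for $\Sigma_k$ and universally for $\Pi_k$. Give every other new block the type of the nearest enclosing quantifier. No alternation is added. ∎

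**Encoding Size.** The table of $\kappa$ has $N=|S||\mathbb A|^n$ entries, and $|B|\le3N+8$. So $\mathcal G^\sharp$ has $O(N^2)$ states, $\mathcal G^\flat$ has $O(N^2\log|B|)$ states, and both have $O(N)$ actions. These bounds depend on neither the number of paths nor the nesting depth.

## 4 Encoding Into a Two-State Structure

The conjunct $\mathit{Nest}$ can add alternations at each level of nesting. We now avoid this by moving all bookkeeping into the first two quantifier blocks. The formula will depend on $\mathcal G$, but the target structure will be fixed.

**Definition 2.** The *AND gate* $\mathcal A$ has two agents, states and actions $\{0,1\}$, initial state $0$, and transitions $\kappa(s,\alpha,\beta)=\alpha\wedge\beta$. Its only proposition $a$ holds exactly in state 1. Its observations are $\mathit{bl}$ and $\mathit{id}$.

A play $0\,b_0b_1\cdots$ *spells* the sequence $b_0b_1\cdots$. Two blind strategies spell their bitwise conjunction.

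**Word Sentences.** Fix a finite alphabet $C$. A set $T\subseteq C^\omega$ is *closed* if it contains every word all of whose finite prefixes extend to members of $T$. A *word sentence* quantifies over words in $C^\omega$ and over closed sets. Its atoms are $u\in T$ and $\chi(u,v)$, where $\chi$ is an LTL formula that can test the current letters of $u$ and $v$. Levels are defined as before, after pushing negations to the atoms.

**Lemma 4.** *For fixed $C$, a $\Sigma_k$ word sentence translates in polynomial time into a flat $\Sigma_k$ sentence of SL$_{ii}$, and into one of HyperSL with at most two paths per goal. Each holds in $\mathcal A$ iff the word sentence is true.*

*Proof.* Let $d=|C|$, and let $\bar c\in\{0,1\}^d$ be the unit vector of the letter $c$. For $p,q\in\{0,1\}^d$, define the *frame*
$$[p,q]:=1^{2d+1}\,0\,p\,q\,0,$$
of length $\lambda=4d+3$. In a concatenation of frames, $\mathit{start}:=\bigwedge_{i=0}^{2d}\mathsf X^ia$ holds exactly where a frame begins. For a set $K$ of frames, $K^\omega$ is therefore defined by
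$$\mathit{start}\wedge\mathsf G\Big(\mathit{start}\to\mathsf X^\lambda\mathit{start}\wedge\bigvee_{\gamma\in K}\text{“the $\lambda$ bits starting here are $\gamma$”}\Big).$$
Let $\mathit{Left}$, $\mathit{Right}$, and $\mathit{Diag}$ be these formulas for the frames of the forms $[\bar c,1^d]$, $[1^d,\bar c]$, and $[\bar c,\bar c]$, respectively.

*Words.* The left and right codes of a word replace each letter $c$ by $[\bar c,1^d]$ and by $[1^d,\bar c]$. We replace a word variable $u$ by blind variables $u_L,u_R$, and relativize their quantifiers to
$$\langle u_L,u_L\rangle\mathit{Left}\wedge\langle u_R,u_R\rangle\mathit{Right}\wedge\langle u_L,u_R\rangle\mathit{Diag}.$$
This quantifier-free guard says that $u_L,u_R$ are the two codes of one word.

The profile $(u_L,v_R)$ spells the frames $[\overline{u(j)},\overline{v(j)}]$. We translate $\chi(u,v)$ to $\langle u_L,v_R\rangle\chi'$, where $\chi'$ results from these replacements:

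- the tests for the $i$th letter of $C$ in $u$ and in $v$ become $\mathsf X^{2d+1+i}a$ and $\mathsf X^{3d+1+i}a$;
- $\mathsf X$ becomes $\mathsf X^\lambda$;
- $\chi_1\,\mathsf U\,\chi_2$ becomes $(\mathit{start}\to\chi_1')\,\mathsf U\,(\mathit{start}\wedge\chi_2')$.

By induction, $\chi$ holds at position $j$ iff $\chi'$ holds at the beginning of frame $j$.

*Closed sets.* For a strategy $f$, let $T_f$ consist of the words $u$ such that the profile $(u_L,f)$ spells $u_L$. A failure shows on a finite prefix, so $T_f$ is closed.

Conversely, let $T$ be closed. Put $f(0\sigma)=1$ iff $\sigma1$ is a prefix of the left code of a member of $T$. Then $T\subseteq T_f$. If $u\in T_f$, every prefix of $u_L$ ending in 1 extends to such a code. Hence $u\in T$ by closedness, and $T_f=T$.

We may thus replace a set variable $T$ by a variable $x^{\mathit{id}}$. We translate $u\in T$ to $\langle u_L,x\rangle\mathit{Left}$. This is correct because the spelled sequence is bitwise at most $u_L$, and distinct left codes are incomparable. The SL$_{ii}$ translation is complete.

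*HyperSL.* Make all quantifiers perfectly informed, and let a formerly blind variable $y$ denote the sequence spelled by $(y,y)$. Every bit sequence arises in this way. In a test on two such variables $y,z$, replace $a$ by $a_\pi\wedge a_{\pi'}$ and use the paths $[\pi:(y,y),\ \pi':(z,z)]$. Translate $u\in T$ to
$$\mathsf G(a_\pi\leftrightarrow a_{\pi'})\,[\pi:(u_L,x),\ \pi':(u_L,u_L)].$$
While these plays agree, the strategy $u_L$ receives the same history in both, and so plays the next bit of the left code of $u$. If $x$ denotes $f$, they therefore agree forever iff $u\in T_f$. ∎

**Arithmetic Normal Form.** We use two standard facts about second-order arithmetic, due to Kleene (see Rogers 1967, Chapter 16).

**(K1)** Consider a sentence in negation normal form whose set quantifiers follow the $\Sigma_k$ pattern on every branch, with number quantifiers allowed anywhere. It can be effectively rewritten as an equivalent $\Sigma^1_k$ sentence.

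**(K2)** From a $\Sigma^1_k$ sentence one can compute a decision procedure for a relation $R$ such that the sentence is equivalent to $\exists X_1\forall X_2\cdots X_{k-1}.\,\Theta$ for odd $k$, and to $\exists X_1\forall X_2\cdots X_{k-1}.\,\neg\Theta$ for even $k$. The quantifiers alternate and range over $\{0,1\}^\omega$, and
$$\Theta:=\exists g\in\mathbb N^{\mathbb N}.\ \forall j.\ R(X_1{\restriction}j,\dots,X_{k-1}{\restriction}j,\ g{\restriction}j).$$
Here ${\restriction}j$ takes the first $j$ entries.

**Lemma 5.** *From a $\Sigma_k$ instance $(\mathcal G,\varphi)$ of HyperSL$_{ii}$, where $k\ge1$, one can compute a $\Sigma^1_k$ sentence that is true iff $\mathcal G\models\varphi$.*

*Proof.* Order the actions, and number the pairs consisting of a finite sequence of $\sim_o$-classes and an action. A set $X\subseteq\mathbb N$ denotes the $o$-strategy that plays the least action whose pair with the observed sequence belongs to $X$, or a default action if there is none. Every $o$-strategy is denoted by some set.

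Each prefix of $\mathit{Play}(h,f_1,\dots,f_n)$ is computable from its length, $h$, and sets denoting the $f_i$. It is therefore arithmetically definable from them. Now write out the semantics of $\varphi$, with histories coded as numbers. Temporal operators contribute only number quantifiers. As nested formulas occur positively, each strategy quantifier becomes a set quantifier of the same type. Apply (K1). ∎

**A Single Closed Set.** The last step expresses the normal form by a word sentence. We define one closed set, at the front of the sentence, that handles all relations $R$ at once. The innermost condition then needs no quantifier.

**Lemma 6.** *There is a fixed alphabet $C$ with the following property. Let $k\ge2$, and let $I$ be a $\Sigma_k$ instance of HyperSL$_{ii}$ or a $\Sigma^1_k$ sentence. In time polynomial in $k$ and $|I|$, one can compute a $\Sigma_k$ word sentence over $C$ that is true iff $I$ is.*

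*Proof.* Let $e\in\{0,1\}^*$ be a standard code of $(k,I)$. By Lemma 5 and (K2), a decision procedure for the associated relation $R_e$ is computable from $e$. Represent $g$ by $X_k=0^{g(0)}10^{g(1)}1\cdots$, and write the sequences column by column:
$$Z=e\,\#\,\sigma_0\,\#\,\sigma_1\,\#\cdots,\qquad\sigma_j=X_1(j)\cdots X_k(j).$$

Call a finite word $e\#\sigma_0\#\cdots\sigma_{t-1}\#$ of this shape, for any valid code $e$ and any $t\ge0$, a *refutation* if $R_e$ fails for some $j$ that is at most the number of ones in $X_k{\restriction}t$. The word determines all arguments of $R_e$ for these $j$. Let $P\subseteq\{0,1,\#\}^*$ contain the words that have no refutation as a prefix. This language is decidable, closed under prefixes, and independent of $I$. Moreover,
$$\Theta\iff\exists X_k.\ X_k\text{ has infinitely many ones, and all finite prefixes of }Z\text{ lie in }P.\tag{1}$$

*Configurations.* Fix a deterministic Turing machine $M$ that decides $P$ on a one-way infinite tape and never reenters its initial state $q_0$. Add a padding symbol $\square$, which $M$ reads as a blank and never writes. Let $C$ consist of the states, the tape symbols, and $\square$.

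A *configuration* is a word $q_0\sigma\square^\omega$ with $\sigma\in\{0,1,\#\}^*$, or a word $\gamma q\gamma'\square^\omega$ with a state $q\ne q_0$ and finite tape words $\gamma,\gamma'$. The following properties are atoms of word sentences.

- $\mathit{Acc}(u)$ and $\mathit{Rej}(u)$: $u$ is an accepting, respectively rejecting, configuration. These configurations have no successor.
- $\mathit{Step}(u,v)$: $u$ is a configuration with successor $v$. In LTL, the words agree until a window of at most three letters matches a rule of $M$, and they agree after that window.
- $\mathit{Pre}(u,v)$: $v\in q_0\{0,1,\#\}^\omega$, and $u$ is a nonempty finite prefix of $v$ followed by $\square^\omega$.

Let $\mathit{Def}(T)$ be the formula
$$\begin{aligned}
\forall u,v.\ \ &(\mathit{Acc}(u)\to u\in T)\ \wedge\ (\mathit{Rej}(u)\to u\notin T)\\
\wedge\ &\big(\mathit{Step}(u,v)\to(u\in T\leftrightarrow v\in T)\big)\\
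\wedge\ &\big((\mathit{Pre}(u,v)\wedge v\in T)\to u\in T\big).
\end{aligned}$$

*Every solution is correct.* Let $T$ be closed and satisfy $\mathit{Def}$. Since $M$ halts on every input, the first three conjuncts give $q_0\sigma\square^\omega\in T$ iff $\sigma\in P$. Hence, for all $Z\in\{0,1,\#\}^\omega$,
$$q_0Z\in T\iff\text{all finite prefixes of }Z\text{ lie in }P.\tag{2}$$
The forward direction uses the fourth conjunct, and the backward direction uses closedness.

*A solution exists.* Let $T_0$ be the set of configurations from which $M$ accepts, and let $T$ be its closure. A configuration is determined by its prefix up to and including the first $\square$. So the configurations in $T$ are exactly those in $T_0$, and the first three conjuncts hold.

If $q_0Z\in T$ with $Z\in\{0,1,\#\}^\omega$, each nonempty prefix of $q_0Z$ extends to an initial configuration in $T_0$. Each prefix of $Z$ therefore extends to a word of $P$, and so lies in $P$. This gives the fourth conjunct.

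*The sentence.* Let the guard $D_i$ say that $z_i\in q_0\,e\,(\#\{0,1\}^k)^\omega$ and, if $i>1$, that $z_i$ agrees with $z_{i-1}$ on the first $i-1$ letters after every $\#$. This is an LTL atom of size polynomial in $k$ and $|e|$. Let $\mathit{Inf}(z_k)$ say that $z_k$ satisfies $\mathsf{GF}(\#\wedge\mathsf X^k1)$. We output
$$\exists T.\ \mathit{Def}(T)\ \wedge\ (\exists z_1{:}D_1)(\forall z_2{:}D_2)\cdots(Q\,z_k{:}D_k).\ \pm\big(z_k\in T\wedge\mathit{Inf}(z_k)\big).$$
The quantifiers over $z_i$ alternate and are relativized to their guards. The sign $\pm$ is a negation for even $k$ and is absent for odd $k$.

The quantifier over $z_i$ keeps $X_1,\dots,X_{i-1}$ and chooses $X_i$. Its choices for later sequences are never used. By (1), (2), and (K2), the sentence is true iff $I$ is. It lies in $\Sigma_k$ because $\mathit{Def}$ is universal and $k\ge2$.

The translation only writes $e$ and $k$ into a fixed template. It never computes $R_e$, so it runs in polynomial time. ∎

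**Theorem 2.** *Let $k\ge2$, and let $(\mathcal G,\varphi)$ be a HyperSL$_{ii}$ instance with $\varphi\in\Sigma_k$. In time polynomial in $k$ and the size of the instance, one can compute a flat $\Sigma_k$ sentence $\varphi_1$ of SL$_{ii}$, and a flat $\Sigma_k$ sentence $\varphi_2$ of HyperSL with at most two paths per goal, such that*
$$\mathcal G\models\varphi\iff\mathcal A\models\varphi_1\iff\mathcal A\models\varphi_2 .$$
*The same holds for $\Pi_k$.*

*Proof.* Apply Lemma 6 and then Lemma 4. For $\Pi_k$, translate $\neg\varphi$ and negate the results. ∎

## 5 Complexity and Optimality

**Alternation.** The encodings give the exact complexity of every level above the first. The first level behaves differently.

**Theorem 3.** *Consider model checking for SL$_{ii}$, HyperSL, and their flat fragments.*

1. *For each $k\ge2$, all four problems are $\Sigma^1_k$-complete on $\Sigma_k$ sentences. With no bound on the level, all four are many-one equivalent to truth in second-order arithmetic. Hardness holds on $\mathcal A$.*
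2. *On $\Sigma_1$ sentences, the problem is PSPACE-complete for HyperSL and for both flat fragments. It is $\Sigma^1_1$-complete for SL$_{ii}$.*

In item 1, Lemma 5 gives the upper bounds. Lemmas 6 and 4, applied to sentences of arithmetic, give the lower bounds. Item 2 is proved in Appendix A.

By item 2, no computable encoding maps the $\Sigma_1$ instances of SL$_{ii}$ to $\Sigma_1$ instances of HyperSL or of flat SL$_{ii}$. Thus neither the bound $k\ge2$ in Theorem 2 nor flatness in item 3 of Theorem 1 can be dropped.

**The Target Structure.** Theorem 2 uses two states, two actions, two agents, and either two observations or two paths per goal. Each of these numbers is minimal, by the undecidability in Theorem 3 and the following proposition, proved in Appendix B.

**Proposition 1.** *Model checking flat HyperSL$_{ii}$ sentences is decidable on structures with one state, with one action, or with one agent. On arbitrary structures, it is decidable for flat SL$_{ii}$ with one observation and for flat HyperSL with one path per goal.*

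## 6 Related Work

The closest work is that of Beutner and Finkbeiner (2025), whose equivalence we strengthen. Their direction from SL$_{ii}$ to HyperSL goes back to Beutner and Finkbeiner (2024), where the target logic admits closed nested formulas. From these papers we take the static tracking of bindings and the recording of actions in states. Bozzelli, Maubert, and Pinchinat (2015) compare knowledge and hyperproperties without strategies.

Logics with propositional quantifiers offer a precedent for the equivalence. Under the tree semantics, and given propositions for local states, quantified CTL$^*$ with imperfect information matches monadic second-order logic with an equal-level predicate (Berthon, Maubert, and Murano 2016). So does HyperQCTL$^*$ (Coenen et al. 2019). The use of blind quantifiers to synchronize branches comes from the former line of work. These logics can label every node of a tree and quantify under temporal operators, whereas our targets inspect strategies only through plays from the initial state. Naming subformulas by quantified labels is a standard device, used for quantified CTL by Laroussinie and Markey (2014).

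Arithmetic has been used to classify several neighboring problems, among them satisfiability of HyperLTL and HyperCTL$^*$ (Fortin et al. 2023), model checking of asynchronous HyperLTL (Regaud and Zimmermann 2026), and satisfiability of Strategy Logic (Pshenitsyn 2026). Theorem 3 concerns model checking of the two strategic logics and treats each alternation level. The delayed signal in Appendix A follows the undecidability argument of Pnueli and Rosner (1990).

## 7 Conclusion

On finite, explicitly given structures, model checking for full SL$_{ii}$ and for full HyperSL are equivalent in polynomial time. Both reduce to flat formulas over a single AND gate, preserving alternation from the second level on. We do not claim that the encodings preserve decidable fragments such as hierarchical instances. A natural next step is to find polynomial encodings that do.

## Appendix A: The First Level

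We prove item 2 of Theorem 3.

**The PSPACE Cases.** LTL satisfiability and existential LTL model checking are PSPACE-complete (Sistla and Clarke 1985). The latter is the case of one agent and one existential quantifier, which gives hardness.

For membership, take a flat $\Sigma_1$ sentence of HyperSL$_{ii}$. Move its quantifiers to the front, rename path variables apart, and merge its goals into one goal $\psi[\pi_r:\vec x_r]_{r=1}^m$. Call $m$ sequences of transitions from $s_0$ *consistent* if the following holds whenever $\vec x_r(i)=\vec x_{r'}(i')=x$. Agent $i$ in sequence $r$ and agent $i'$ in sequence $r'$ choose the same actions for as long as the two state prefixes are $\sim_{o(x)}$-related.

The sequences induced by an assignment are consistent. Conversely, consistent sequences prescribe for each $x$ at most one action per class of histories, and this prescription extends to an $o(x)$-strategy. So the sentence holds iff some consistent sequences satisfy $\psi$.

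Introduce propositions for the state and the actions in each sequence. The transition table, consistency (one weak-until formula per pair of uses of a variable), and $\psi$ then form an LTL formula of polynomial size. We test it for satisfiability.

In a $\Sigma_1$ sentence of HyperSL, every nested formula is itself a $\Sigma_1$ sentence. Evaluate these at each state, innermost first, and replace them by fresh propositions. This takes polynomially many calls to the flat procedure.

**SL$_{ii}$ With Nesting.** Lemma 5 gives membership in $\Sigma^1_1$. For hardness we use recurring tiling, which is $\Sigma^1_1$-complete (Harel 1985). The input is a finite set of tiles, horizontal and vertical compatibility relations $H$ and $V$, and a tile $t_*$. The question is whether $\mathbb N\times\mathbb N$ has a compatible tiling with $t_*$ infinitely often in row 0.

Build a CGS with three agents. An action consists of a tile and a signal in $\{00,10,11\}$. A state consists of two flags $\mu=\mu_1\mu_2$, initially $00$, and the tiles $\tau_1,\tau_2$ last played by agents 1 and 2, initially arbitrary. If $\mu=00$, the next flags are the signal of agent 3. Otherwise they are $11$. Observation $o_i$ reveals only $\mu_i$, and propositions describe all components of the state.

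Write $H(\tau,\mathsf X\tau')$ for $\bigvee_{(t,t')\in H}(\tau=t\wedge\mathsf X\,\tau'=t')$, and similarly for $V$. Define
$$\begin{aligned}
\theta_H&:=(3\blacktriangleright y')\ \mathsf X\Big(\mu=11\wedge\mathsf{XG}\big(\tau_1=\tau_2\wedge H(\tau_1,\mathsf X\tau_1)\big)\Big),\\
\theta_V&:=(3\blacktriangleright y'')\ \mathsf X\Big(\mu=10\wedge\mathsf{XG}\,V(\tau_1,\mathsf X\tau_2)\Big).
\end{aligned}$$
With $y,y',y''$ perfectly informed, consider the $\Sigma_1$ sentence
$$\begin{aligned}
&\exists x_1^{o_1}.\,\exists x_2^{o_2}.\,\exists y,y',y''.\ (1\blacktriangleright x_1)(2\blacktriangleright x_2)\\
&\qquad\Big((3\blacktriangleright y)\,\mathsf G(\mu=00\wedge\theta_H\wedge\theta_V)\ \wedge\ (3\blacktriangleright y')\,\mathsf{GF}\,\tau_1=t_*\Big).
\end{aligned}$$

Suppose it holds. Let $t_i(r,c)$ be the tile that $x_i$ plays after observing $0^{r+1}1^{c+1}$. Consider position $r$ of the play in which agent 3 follows $y$.

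- In the play of $\theta_H$, position $r+2+c$ records $t_1(r,c)$ and $t_2(r,c)$. Thus $t_1=t_2$, and $(t_1(r,c),t_1(r,c+1))\in H$.
- In the play of $\theta_V$, the second flag rises one step after the first. So $\tau_1=t_1(r,c)$ at position $r+2+c$, and $\tau_2=t_2(r+1,c)$ one position later. Thus $(t_1(r,c),t_2(r+1,c))\in V$.

The last conjunct concerns the play of $\theta_H$ at $r=0$, and so places $t_*$ infinitely often in row 0. Hence $t_1$ is a recurring tiling.

Conversely, given a recurring tiling $t$, let both $x_i$ play $t(r,c)$ after observing $0^{r+1}1^{c+1}$, and a fixed action otherwise. Let $y,y',y''$ always signal $00$, $11$, and $10$, respectively. These strategies satisfy the sentence. ∎

## Appendix B: Minimality

*Proof of Proposition 1.* With one state or one action, there is a single path from $s_0$. It is ultimately periodic, so every goal can be evaluated directly.

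With one agent, a flat formula depends on a strategy only through its play from $s_0$. Every path is the play of a blind strategy, and a blind strategy is an $o$-strategy for every $o$. Strategy quantifiers therefore become path quantifiers. After prenexing we obtain a HyperLTL sentence, and HyperLTL model checking on finite structures is decidable (Clarkson et al. 2014).

An SL$_{ii}$ instance is *hierarchical* if each quantifier has an observation at least as fine as those of the quantifiers enclosing it. Model checking such instances is decidable (Berthon et al. 2017, Theorem 2). Instances with one observation are hierarchical. Finally, flat HyperSL with one path per goal is flat SL$_{ii}$ with the single observation $\mathit{id}$. ∎
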